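# Congestion-Based Pricing of Bandwidth and Buffer Under Binding Delay Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the pricing of bandwidth and buffer for real-time classes with end-to-end delay bounds. Jin, Venkitachalam, and Jordan proved convergence of gradient projection on prices when these bounds do not bind. When they bind, the allocation problem is nonconvex. We show that it has an exact concave reformulation if loss, assumed convex in bandwidth and buffer, is also convex in bandwidth and delay. If the latter convexity holds with a positive definite Hessian, then under the regularity assumptions of the original model the original algorithm, with a small constant step, converges linearly to the unique optimum from any positive initial prices. The convexity condition holds for the exact overflow probability of Gaussian traffic with nonnegative mean and arbitrary covariance wherever that probability is below 0.2397. For every smooth, strictly convex, decreasing loss function that violates the condition, some two-link network has no equilibrium prices. For one such function, the allocation problem is strongly NP-hard.**

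***Index Terms*—Congestion-based pricing, delay constraints, duality, Gaussian traffic, QoS, resource allocation.**

## I. Introduction

This paper concerns the use of prices to reserve network resources for real-time traffic. Each class of traffic reserves bandwidth and buffer on every link of its route. The reservations determine its loss probability, and hence its utility. They also determine its worst-case delay, since a buffer $f$ drained at rate $w$ holds a packet for at most $f/w$. We call an end-to-end delay bound *binding* if it restricts the allocation that maximizes total utility.

Jin, Venkitachalam, and Jordan [1] proposed a distributed method for this problem, in which classes maximize surplus and prices move with excess demand. Their main convergence result [1, Th. 5] says that, for a suitable constant step, limit points of the prices are optimal when no delay bound is binding. A binding bound limits a sum of ratios and can make the feasible set nonconvex. For that case they give necessary conditions for optimality and convergence to a range around the optimal value. They also report finding no example with several optima or with a failure of global convergence.

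We show that the binding case is governed by one property of the loss function $g(w,f)$, namely convexity of $g(w,wd)$ in the bandwidth $w$ and the delay $d$. We call this property *delay-convexity*.

The paper is organized as follows. Section II discusses earlier work. In Section III, we state the model and show that delay-convexity turns the problem into a concave program with linear constraints. Section IV contains the main result, Theorem 3. Under the regularity assumptions of [1] and a positive definite form of delay-convexity, the algorithm of [1] with a small constant step converges linearly to the exact optimum, whether or not delay bounds bind. Classes without a delay bound need no new hypothesis, so this result contains [1, Th. 5] and adds a rate to it. In Section V, we verify delay-convexity at low loss for Gaussian traffic. We also verify it at low loss for the many-sources formula, provided that formula is convex for half as many sources. In Section VI, we show that delay-convexity is necessary for equilibrium prices to exist in all networks, and that the problem can be strongly NP-hard without it.

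## II. Related Work

Pricing algorithms for utility maximization go back to Kelly, Maulloo, and Tan [2] and to Low and Lapsley [3]. Luo and Tseng [4] and Necoara and Nedelcu [5] proved linear convergence of dual gradient methods for convex problems with linear constraints. Yu and Neely [6] treat strongly convex programs with nonlinear convex constraints. Our rate argument uses tools from this literature: Hoffman's bound [7], and the passage from quadratic growth to a linear rate [8]. These results do not cover the present problem, whose delay constraints are nonconvex and whose reformulation is nonsmooth.

End-to-end delay has been handled by dual decomposition in models where the delay constraints are already convex [9]. Lorenz and Orda [10] partition a QoS requirement among links with given cost functions. Logarithmic changes of variable convexify other problems with ratio constraints [11], but they would require loss to be convex in the logarithms of the resources. For general nonconvex allocation problems, Harks [12] characterizes the existence of equilibrium prices by the absence of a duality gap. We determine which loss functions rule out such a gap in the model of [1].

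Kumaran, Mandjes, and Stolyar [13] proved that the loss ratio of a fluid queue is jointly convex in bandwidth and buffer. For a deterministic traffic envelope, the rate needed to meet a delay bound is a supremum of convex functions of that bound [14]. These are the closest convexity results that we know. Neither allows loss to be traded against delay, as happens when a class divides both along its route. Our Gaussian result relies on Ehrhard's inequality [15] and on Gaussian isoperimetry [16].

## III. The Pricing Framework

### A. Network and User Models

There are $n$ links and $m$ classes. Link $l$ has bandwidth $BW_l>0$ and buffer $BF_l>0$. On each link $l$ of its route $r_j$, class $j$ reserves $x_{jl}=(w_{jl},f_{jl})$ and incurs delay $d_{jl}=f_{jl}/w_{jl}$. Its loss and utility are
$$L_j(x_j)=\sum_{l\in r_j}g_j(x_{jl}),\qquad V_j(x_j)=U_j(L_j(x_j)).$$
We write $V=\sum_jV_j$. The classes in a set $J$ have delay bounds $D_j>0$.

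Many loss formulas are convex only at low loss, so we allow restricted domains. A *region* is a nonempty open convex subset of $(0,\infty)^2$ that is closed under increasing either coordinate.

**A1:** Each $g_j$ is positive, convex, and nonincreasing on a region $\Omega_j$. Each $U_j$ is concave and strictly decreasing on $(0,\bar L_j)$, where $\bar L_j\le\infty$.

The domain of $V_j$ is then the open convex set
$$O_j=\{x_j: x_{jl}\in\Omega_j\ \forall l\in r_j,\ L_j(x_j)<\bar L_j\}.$$
Let $O=\prod_jO_j$. By concavity, each $U_j$ is bounded above. Our results on dynamics need two more assumptions.

**A2:** Each $g_j$ is strictly convex, $g_j$ and $U_j$ are twice continuously differentiable, and $\nabla^2V_j$ is negative definite on $O_j$.

**A3:** Along any bounded sequence in $O_j$, we have $\partial V_j/\partial w_{jl}\to\infty$ if $w_{jl}\to0$, and $\|\nabla V_j\|\to\infty$ if the sequence tends to a boundary point of $O_j$.

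The model of [1] is the case $\Omega_j=(0,\infty)^2$ and $\bar L_j=\infty$. There, A3 expresses the assumption that a resource has infinite marginal utility at zero. Under A1 and A2, $U_j'$ and both partial derivatives of $g_j$ are strictly negative.

We now express loss in terms of bandwidth and delay:
$$G_j(w,d)=g_j(w,wd)\quad\text{on}\quad\hat\Omega_j=\{(w,d):(w,wd)\in\Omega_j\}.$$
If $(w,d)=\sum_it_i(w_i,d_i)$ is a convex combination, then
$$(w,wd)=\sum_i\omega_i\,(w_i,w_id_i),\qquad \omega_i=\frac{t_iw}{w_i},\qquad \sum_i\omega_i\ge1. \tag{1}$$
The last inequality is Cauchy–Schwarz. It follows that $\hat\Omega_j$ is also a region.

We call $g_j$ *delay-convex* if $G_j$ is convex on $\hat\Omega_j$. We call it *strongly delay-convex* if $G_j$ is twice continuously differentiable with a positive definite Hessian at every point.

### B. Optimal Resource Allocation

Let $z(x)$ be the vector of excess demands, with components
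$$\sum_{j:\,l\in r_j}w_{jl}-BW_l,\qquad \sum_{j:\,l\in r_j}f_{jl}-BF_l,\qquad \sum_{l\in r_j}d_{jl}-D_j\quad(j\in J).$$
Following [1], *Problem UD* is
$$V^*=\sup\{V(x):x\in O,\ z(x)\le0\}.$$
We assume that it is feasible, which is automatic in the model of [1]. It is then strictly feasible: multiply all bandwidths of a feasible point by $1-t$ and all buffers by $1-2t$, with $t>0$ small.

For $j\in J$, introduce a delay budget $\delta_{jl}$ on each link, with $(w_{jl},\delta_{jl})\in\hat\Omega_j$. Replace the loss on that link by
$$\max\{g_j(w_{jl},f_{jl}),\,G_j(w_{jl},\delta_{jl})\}=g_j\big(w_{jl},\min\{f_{jl},w_{jl}\delta_{jl}\}\big), \tag{2}$$
and replace the delay constraint by $\sum_l\delta_{jl}\le D_j$. We call the result *Problem C*. All of its resource and delay constraints are linear.

*Theorem 1:* Assume A1, and let $g_j$ be delay-convex for $j\in J$. Then Problem C is a concave program with value $V^*$, and every local optimum of Problem UD is global.

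*Proof:* The function (2) is convex, and $U_j$ is concave and decreasing. Hence the objective is concave on an open convex domain.

An allocation of Problem UD gives a point of Problem C, with the same utility and constraint values, by setting $\delta_{jl}=d_{jl}$. Conversely, a point of Problem C gives an allocation by cutting each buffer to $\min\{f_{jl},w_{jl}\delta_{jl}\}$. This preserves utility by (2), and it increases no constraint value. The optimal values therefore agree.

If a feasible $x$ is not optimal, join it to a better point by a segment in Problem C. Cutting buffers along the segment gives a continuous feasible path that starts at $x$ and has strictly higher utility at every later point. ■

### C. Dual Problem

Let $\mu=(\beta,\gamma,\alpha)\ge0$ collect the prices of bandwidth, buffer, and delay, with $\alpha_j=0$ for $j\notin J$. Define
$$\mathcal L(x,\mu)=V(x)-\mu\cdot z(x),\qquad q(\mu)=\sup_{x\in O}\mathcal L(x,\mu).$$
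A pair $(x,\mu)$ is an *equilibrium* if $x$ maximizes $\mathcal L(\cdot,\mu)$, $z(x)\le0$, and $\mu\cdot z(x)=0$. An equilibrium allocation is always optimal, because every feasible $x'$ satisfies
$$V(x')\le\mathcal L(x',\mu)\le\mathcal L(x,\mu)=V(x). \tag{3}$$

*Theorem 2:* Under the hypotheses of Theorem 1, there is a $\mu^*\ge0$ with $q(\mu^*)=V^*$. An allocation $x$ solves Problem UD if and only if $(x,\mu^*)$ is an equilibrium.

*Proof:* Problem C is a strictly feasible concave program with finite value. It therefore has a multiplier $\mu^*\ge0$ at which the supremum of its Lagrangian is $V^*$ [17, Th. 28.2]. Restricting to $\delta_{jl}=d_{jl}$ gives $q(\mu^*)\le V^*$, and weak duality gives equality.

If $x$ is optimal, then $V^*\le V(x)-\mu^*\cdot z(x)\le q(\mu^*)=V^*$, so $(x,\mu^*)$ is an equilibrium. The converse is (3). ■

## IV. Distributed Resource Allocation Using Pricing

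We analyze Algorithms U1′ and N1′ of [1] with a constant step $s>0$.

**User Algorithm:** Given $\mu^k$, class $j$ chooses
$$x_j^k=\arg\max_{x_j\in O_j}\Big[V_j(x_j)-\sum_{l\in r_j}\big(\beta_l^kw_{jl}+\gamma_l^kf_{jl}+\alpha_j^kd_{jl}\big)\Big]. \tag{4}$$

**Network Algorithm:** Each price is updated from its own excess demand:
$$\mu^{k+1}=\big[\mu^k+s\,z(x^k)\big]^+. \tag{5}$$

The fixed points of these algorithms are the equilibria. Throughout this section we assume A1–A3, and that $g_j$ is strongly delay-convex for $j\in J$.

### A. The Response of the Users

The objective in (4) need not be concave. Its stationary points nevertheless behave like those of a strictly concave function.

*Lemma 1:* If $\mu\ge0$ and $\nabla_x\mathcal L(x,\mu)=0$ at some $x\in O$, then $x$ is the unique maximizer of $\mathcal L(\cdot,\mu)$, and $\nabla^2_{xx}\mathcal L(x,\mu)$ is negative definite.

*Proof:* Put $\lambda_j=-U_j'(L_j(x_j))>0$. Fix a class and a link on its route, and drop the indices. Stationarity gives
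$$-\lambda g_w=\beta-\frac{\alpha d}{w},\qquad -\lambda g_f=\gamma+\frac{\alpha}{w}. \tag{6}$$
Hence $-\lambda G_w=\beta+\gamma d$ and $-\lambda G_d=\gamma w+\alpha>0$.

For another reservation $(w',f')$ with delay $d'$, let $\Delta$ denote the new value minus the old one. Define the remainders
$$R=\Delta g-g_w\Delta w-g_f\Delta f,\qquad \hat R=\Delta g-G_w\Delta w-G_d\Delta d,$$
and set $\theta=\alpha/(\gamma w+\alpha)\in[0,1]$. Comparing the coefficients of $\Delta w$, $\Delta f$, and $\Delta d$ shows that
$$\lambda\Delta g+\beta\Delta w+\gamma\Delta f+\alpha\Delta d=\lambda\big[(1-\theta)R+\theta\hat R\big].$$
Let $Q_j=-\Delta U_j-\lambda_j\Delta L_j$, which is nonnegative because $U_j$ is concave. Summing over classes and links,
$$\mathcal L(x,\mu)-\mathcal L(x',\mu)=\sum_jQ_j+\sum_{j,l}\lambda_j\big[(1-\theta_{jl})R_{jl}+\theta_{jl}\hat R_{jl}\big]. \tag{7}$$
If $x'_{jl}\ne x_{jl}$, then $R_{jl}>0$. Also $\hat R_{jl}>0$ when $j\in J$, while $\theta_{jl}=0$ when $j\notin J$. This proves the first claim.

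Each term in (7) is nonnegative and vanishes at $x'=x$, so it has a positive semidefinite Hessian there. Let $v$ be a null vector of the sum of these Hessians. For $j\in J$, the Hessian of $\hat R_{jl}$ in $x'_{jl}$ is congruent to $\nabla^2G_j$. Thus $v_{jl}=0$ whenever $\theta_{jl}>0$. It follows that $v$ is a null vector of the Hessian of every $Q_j$ and every $R_{jl}$. The Hessian of $Q_j+\lambda_j\sum_lR_{jl}$ is $-\nabla^2V_j$, so A2 gives $v=0$. ■

Let $\mathcal P$ be the set of prices $\mu\ge0$ at which $\mathcal L(\cdot,\mu)$ attains its maximum. Since $O$ is open, Lemma 1 shows that the maximizer is unique. We denote it by $x(\mu)$.

*Lemma 2:* The following statements hold.

1) $\mathcal P$ is relatively open in the nonnegative orthant. On $\mathcal P$, the map $x(\cdot)$ is continuously differentiable, $\nabla q(\mu)=-z(x(\mu))$, and $\nabla^2q$ is continuous and positive semidefinite.
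2) If $\mu^i\in\mathcal P$ tend to $\mu$ and the $x(\mu^i)$ are bounded, then $\mu\in\mathcal P$.
3) $\mathcal P$ contains every $\mu\ge0$ whose bandwidth and buffer prices are all positive.

*Proof:* 1) By Lemma 1 and the implicit function theorem, the stationary point extends to a continuously differentiable branch near any $\mu\in\mathcal P$. At nonnegative prices this branch is $x(\cdot)$, again by Lemma 1. Differentiation gives the formula for $\nabla q$. It also gives $\nabla^2q=Z(-\nabla^2_{xx}\mathcal L)^{-1}Z^t$, where $Z$ is the Jacobian of $z$.

2) Pass to a subsequence with $x(\mu^i)\to x$. By (6), $0<\partial V_j/\partial w_{jl}\le\beta_l^i$ along the sequence. By A3, every bandwidth in $x$ is therefore positive. Then $\partial V_j/\partial f_{jl}=\gamma_l^i+\alpha_j^i/w^i_{jl}$ is bounded too, and A3 gives $x\in O$. By continuity $x$ is stationary at $\mu$, and Lemma 1 applies.

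3) Problem (4) is separate for each class, so we may assume that there is one class. Let $\Pi$ be the convex set of prices with $\beta,\gamma>0$ and $\alpha\ge0$. The set $\mathcal P\cap\Pi$ is nonempty: choose any allocation, take $\alpha=0$, and set the prices on the route equal to the marginal utilities. By 1), it is relatively open in $\Pi$.

It is also relatively closed. Suppose that $\mu^i\in\mathcal P\cap\Pi$ tend to $\mu\in\Pi$. The optimal surplus is bounded below by the surplus of a fixed allocation, and utility is bounded above. Expenditure is therefore bounded, so the $x(\mu^i)$ are bounded and 2) applies. Since $\Pi$ is connected, $\Pi\subset\mathcal P$. ■

### B. Gradient Projection Method

We can now prove the main result. It does not require the optimal prices to be unique or positive.

*Theorem 3:* Assume A1–A3, and let $g_j$ be strongly delay-convex for $j\in J$. Then Problem UD has a unique solution $x^*$.

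Let $\mu^0\in\mathcal P$; for example, let $\mu^0\geq 0$ have positive bandwidth and buffer prices. There are constants $\bar s,c,C>0$, depending on the problem and on $\mu^0$, with the following property. For every $s\in(0,\bar s]$, the iteration (4), (5) is well defined, and there is an equilibrium $(x^*,\mu^\infty)$ such that
$$\|x^k-x^*\|+\|\mu^k-\mu^\infty\|\le C(1+cs)^{-k/2}\qquad\text{for all }k.$$
Moreover, $\|[z(x^k)]^+\|\le\|z(x^0)\|$ for all $k$.

*Proof:* Demand can be unbounded near zero prices, so we first find a compact invariant set. Put $\rho=\|z(x^0)\|$ and
$$K=\{\mu\in\mathcal P:\ q(\mu)\le q(\mu^0),\ \|[z(x(\mu))]^+\|\le\rho\}.$$
For a strictly feasible $\bar x$, we have $q(\mu)\ge V(\bar x)-\mu\cdot z(\bar x)$. Hence $K$ is bounded. The demands are bounded on $K$, so Lemma 2 shows that $K$ is compact.

Choose $\epsilon>0$ such that the compact set $K'=\{\mu\ge0:\operatorname{dist}(\mu,K)\le\epsilon\}$ lies in $\mathcal P$. Let $M>0$ bound $\|\nabla^2q\|$ on $K'$, and set $\bar s=\min\{1/M,\ \epsilon/(1+\rho)\}$.

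*Step 1: Invariance.* We prove by induction that
$$\mu^k\in K,\qquad\|\mu^{k+1}-\mu^k\|\le s\rho. \tag{8}$$
This holds for $k=0$. If it holds for $k$, then the segment from $\mu^k$ to $\mu^{k+1}$ lies in $K'$, so
$$q(\mu^{k+1})\le q(\mu^k)-z(x^k)\cdot(\mu^{k+1}-\mu^k)+\tfrac1{2s}\|\mu^{k+1}-\mu^k\|^2.$$
For every $\nu\ge0$, the definition of $q$ and the projection in (5) give
$$q(\nu)\ge q(\mu^k)-z(x^k)\cdot(\nu-\mu^k),$$
$$\big(\mu^k+sz(x^k)-\mu^{k+1}\big)\cdot(\nu-\mu^{k+1})\le0.$$
Combining these three inequalities,
$$\|\mu^{k+1}-\nu\|^2\le\|\mu^k-\nu\|^2-2s\big(q(\mu^{k+1})-q(\nu)\big). \tag{9}$$
Taking $\nu=\mu^k$ shows that $q(\mu^{k+1})\le q(\mu^k)$.

Let $H$ be the average of $\nabla^2q$ over the segment. Its eigenvalues lie in $[0,M]$, so $\|I-sH\|\le1$. Since projection is nonexpansive,
$$\|\mu^{k+2}-\mu^{k+1}\|\le\|(I-sH)(\mu^{k+1}-\mu^k)\|\le s\rho.$$
The projection does not affect coordinates with positive excess demand. Hence $s\|[z(x^{k+1})]^+\|\le\|\mu^{k+2}-\mu^{k+1}\|\le s\rho$. This proves (8) for $k+1$, and with it the last claim of the theorem.

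*Step 2: Existence and uniqueness.* By (9) with $\nu=\mu^k$, the steps $\mu^{k+1}-\mu^k$ are square summable. Any limit point $\mu^*\in K$ is therefore a fixed point of (5), and $(x^*,\mu^*)$ is an equilibrium, where $x^*=x(\mu^*)$. By Lemma 1, the second inequality in (3) is strict for $x'\ne x^*$. Thus $x^*$ is the unique optimum.

By Lemma 1 again, the equilibrium prices form the nonempty polyhedron
$$\mathcal P^*=\{\mu\ge0:\ \nabla_x\mathcal L(x^*,\mu)=0,\ \mu\cdot z(x^*)=0\},$$
and $q=V^*$ on $\mathcal P^*$.

*Step 3: Quadratic growth.* For $\mu\in K$, write $q(\mu)-V^*=a(\mu)+b(\mu)$, where
$$a(\mu)=\mathcal L(x(\mu),\mu)-\mathcal L(x^*,\mu)\ge0,\qquad b(\mu)=-\mu\cdot z(x^*)\ge0.$$
There is a $c_1>0$ such that $a(\mu)\ge c_1\|x(\mu)-x^*\|^2$ on $K$. Otherwise the ratio $a(\mu^i)/\|x(\mu^i)-x^*\|^2$ would tend to zero along some sequence $\mu^i\to\mu\in K$. If $x(\mu)\ne x^*$, this contradicts the uniqueness in Lemma 1. If $x(\mu)=x^*$, Taylor expansion at the stationary points $x(\mu^i)$ contradicts the definiteness in Lemma 1.

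The convex hull of $x(K)$ is a compact subset of $O$ containing $x^*$, and $\nabla_x\mathcal L(x(\mu),\mu)=0$. Hence $\|\nabla_x\mathcal L(x^*,\mu)\|\le C_1\|x(\mu)-x^*\|$ on $K$, for some constant $C_1$.

Hoffman's bound [7] states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining linear system. For $\mu\in K$, it gives
$$\operatorname{dist}(\mu,\mathcal P^*)\le C_2\big(\sqrt{a(\mu)}+b(\mu)\big).$$
Since $b$ is bounded on $K$, there is a $c>0$, independent of $s$, such that
$$2\big(q(\mu)-V^*\big)\ge c\operatorname{dist}(\mu,\mathcal P^*)^2\qquad\text{on }K. \tag{10}$$

*Step 4: The rate.* Let $\nu^k$ be the point of $\mathcal P^*$ nearest to $\mu^k$, and let $e_k=\|\mu^k-\nu^k\|$. Inequality (9) with $\nu=\nu^k$, together with (10), gives $(1+cs)e_{k+1}^2\le e_k^2$.

Inequality (9) also gives $\|\mu^i-\nu^k\|\le e_k$ for all $i\ge k$. The prices therefore converge to some $\mu^\infty\in\mathcal P^*\cap K$, and $\|\mu^k-\mu^\infty\|\le2e_k$. Finally, $x(\cdot)$ is locally Lipschitz, and hence Lipschitz on the compact set $K$. This transfers the rate to $x^k$. ■

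When $J$ is empty, the hypothesis of delay-convexity is vacuous. In that case Theorem 3 strengthens [1, Th. 5] from a statement about limit points to linear convergence of the whole sequence.

## V. Traffic Models

We now show that two standard families of loss functions are delay-convex at low loss. For the strong form of the property we use the following test.

*Lemma 3:* Let $g$ be twice continuously differentiable near $x=(w,f)$, with $g_w,g_f<0$, and put $E=-x\cdot\nabla g(x)$. Suppose that $\nabla^2g\succeq\kappa\,\nabla g\nabla g^t$ at $x$ and that $2\kappa E>1$. Then $\nabla^2G$ is positive definite at $(w,d)$, where $d=f/w$.

*Proof:* The second derivative of $G$ in the direction $(a,b)$ is $v^t\nabla^2g\,v+2g_fab$, where $v=(a,\,da+wb)$. Put $X=Ea/w$ and $Y=-wg_fb$. Then $-\nabla g\cdot v=X+Y$, so the second derivative is at least
$$\kappa(X+Y)^2-2XY/E.$$
This form is positive definite because $0<1/E<2\kappa$. ■

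### A. Gaussian Traffic

Let $\{A(t):t\in\mathcal T\}$ be a Gaussian process on a countable set $\mathcal T\subset[0,\infty)$. We assume that all means are nonnegative and that some variance is positive. Define
$$g(w,f)=\Pr\{A(t)>wt+f\text{ for some }t\in\mathcal T\}. \tag{11}$$
For input with stationary increments, (11) is the steady-state probability that the backlog of a queue served at rate $w$ exceeds $f$. Here $\mathcal T$ consists of the nonnegative integers in discrete time, and of the nonnegative rationals for continuous paths.

Let $\Phi$ be the standard normal distribution function, let $\bar\Phi=1-\Phi$, and put $\ell_0=\bar\Phi(1/\sqrt2)\approx0.23975$.

*Theorem 4:* Suppose that the interior $\Omega$ of $\{x\in(0,\infty)^2:g(x)<\ell_0\}$ is nonempty. Then $\Omega$ is a region on which (11) is convex and delay-convex. If $g$ is also strictly convex and twice continuously differentiable on $\Omega$, then it is strongly delay-convex. The constant $\ell_0$ cannot be increased.

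*Proof:* Let $\zeta=\Phi^{-1}(1-g)$. We first show that
$$\zeta(\omega_1x_1+\omega_2x_2)\ge\omega_1\zeta(x_1)+\omega_2\zeta(x_2) \tag{12}$$
whenever $\zeta(x_i)>0$, $\omega_i\ge0$, and $\omega_1+\omega_2\ge1$. The underlying inequality for convex sets is known [18], and we recall its derivation.

By monotone convergence, we may take $\mathcal T$ finite. Write $A(t)=\mathrm E A(t)+v_t\cdot\xi$, where $\xi$ is a standard Gaussian vector, and let
$$S(x)=\{\xi: v_t\cdot\xi\le wt+f-\mathrm EA(t)\ \ \forall t\}.$$
For a convex set $S$, put $\psi(S)=\Phi^{-1}(\Pr\{\xi\in S\})$. Then $\zeta(x)=\psi(S(x))$.

Ehrhard's inequality [15] states that $\psi$ is concave under Minkowski convex combinations of convex sets. Since $S(tx_1+(1-t)x_2)\supset tS(x_1)+(1-t)S(x_2)$, it gives (12) for weights that sum to one.

Next let $\zeta=\zeta(x)>0$, and let $\mathbb B$ be the open unit ball. Then $S(x)\supset\zeta\mathbb B$, since otherwise $S(x)$ would lie in a half-space of probability less than $\Phi(\zeta)$. For $\Lambda\ge1$, nonnegativity of the means and convexity give
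$$S(\Lambda x)\supset\Lambda S(x)\supset S(x)+(\Lambda-1)\zeta\mathbb B.$$
The isoperimetric inequality [16] states that $\psi(S+r\mathbb B)\ge\psi(S)+r$. Hence $\zeta(\Lambda x)\ge\Lambda\zeta(x)$, which completes (12).

Thus $\Omega$ is a region and $\zeta$ is concave on it. Since $\bar\Phi$ is convex and decreasing on $(0,\infty)$, $g$ is convex.

Now take $(w,d)=t_1(w_1,d_1)+t_2(w_2,d_2)$ in $\hat\Omega$, and put $\zeta_i=\zeta(w_i,w_id_i)$. By (1), (12), and Cauchy–Schwarz,
$$\zeta(w,wd)\ge\Big(\sum_it_iw_i\Big)\Big(\sum_i\frac{t_i\zeta_i}{w_i}\Big)\ge\Big(\sum_it_i\sqrt{\zeta_i}\Big)^2.$$
So $y(w,d)=\sqrt{\zeta(w,wd)}$ is concave, and $G=\bar\Phi(y^2)$. The function $y\mapsto\bar\Phi(y^2)$ is decreasing, with second derivative $2(2y^4-1)\Phi'(y^2)$. This is positive when $\zeta>1/\sqrt2$, so $G$ is convex.

In the smooth case, put $\phi=\Phi'(\zeta)$. Then $\nabla g=-\phi\nabla\zeta$ and
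$$\nabla^2g=\zeta\phi\,\nabla\zeta\nabla\zeta^t-\phi\nabla^2\zeta\ \succeq\ (\zeta/\phi)\,\nabla g\nabla g^t.$$
Differentiating $\zeta(\Lambda x)\ge\Lambda\zeta(x)$ at $\Lambda=1$ gives $E\ge\phi\zeta$. Lemma 3 applies with $\kappa=\zeta/\phi$, because $2\zeta^2>1$.

For sharpness, take $\mathcal T=\{1\}$ and $A(1)$ standard normal. On the line $(w,d)=(y/2,\,2y-1)$ we have $G=\bar\Phi(y^2)$. This is strictly concave for $1/2<y<2^{-1/4}$, and its values there approach $\ell_0$. ■

Theorems 1 and 2 therefore apply on these regions for any covariance, including long-range dependent traffic. Theorem 3 applies whenever A2 and A3 also hold.

As an example, Brownian input with mean rate $a>0$ has $g=\exp(-2f(w-a)/\sigma^2)$ for $w>a$. Its Hessian is positive definite where the exponent is below $-1/2$, which includes $\Omega$. Assumptions A1–A3 then hold for any twice continuously differentiable, concave, strictly decreasing utility whose slope tends to $-\infty$ at some $\bar L<\ell_0$.

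### B. Many Sources

Let $A(t)\ge0$ be the traffic that one source, with arbitrary distribution, sends in a window of length $t$. The many-sources loss formula [19] for $N$ sources is
$$g_N(x)=e^{-NI(x/N)},\qquad I(w,f)=\inf_{t>0}\sup_{\sigma\ge0}\big[\sigma(wt+f)-\log\mathrm Ee^{\sigma A(t)}\big].$$

*Theorem 5:* Let $g_N$ be strictly convex and twice continuously differentiable on a region $\Omega$, with $0<g_N<1/e$ there. Suppose that, for some positive $N'\le N/2$, the function $g_{N'}$ is convex on $(N'/N)\Omega$. Then $g_N$ is strongly delay-convex.

*Proof:* Put $g=g_N$ and $\vartheta=N'/N$. The function $g(x)^\vartheta=g_{N'}(\vartheta x)$ is convex, so $\nabla^2g\succeq(1-\vartheta)\nabla g\nabla g^t/g$. We may therefore take $\kappa=1/(2g)$.

Since $\log\mathrm Ee^{\sigma A(t)}\ge0$, we have $I(\Lambda x)\ge\Lambda I(x)$ for $\Lambda\ge1$. Differentiating at $\Lambda=1$ gives $E\ge g\log(1/g)>g$, and Lemma 3 applies. ■

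The hypothesis on $g_{N'}$ is the convexity assumption of [1], applied to a smaller aggregate.

## VI. Loss Functions That Are Not Delay-Convex

### A. Absence of Equilibrium

The next result is a converse to Theorem 2.

*Theorem 6:* Let $g$ be positive, differentiable, strictly convex, and nonincreasing on a region, but not delay-convex. Then there are capacities and a delay bound, for one class on a two-link route, with the following property. For every differentiable utility satisfying A1 for which Problem UD is feasible, there is a unique optimum and no equilibrium. This remains true if the delay bound is imposed on the user as a constraint instead of being priced.

*Proof:* Since $G$ is continuous and not convex, there are points $y=(w,d)$ and $y\pm h$ in $\hat\Omega$ with
$$G(y+h)+G(y-h)<2G(y). \tag{13}$$
Give each link bandwidth $w$ and buffer $2wd$, and set $D=2d$. The function $G$ is strictly decreasing in both arguments, and $G(w,\cdot)$ is strictly convex. The unique optimum therefore uses bandwidth $w$ and delay $d$ on both links.

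Suppose that an equilibrium exists, under either treatment of delay. Its allocation is this optimum, and its buffer prices vanish because the buffers are slack. The allocation must maximize utility minus bandwidth charges among all allocations with total delay $2d$. Varying one bandwidth at fixed delay gives
$$\beta_1=\beta_2=U'(2G(y))\,G_w(y).$$
The user can instead choose $y+h$ on the first link and $y-h$ on the second. This leaves the bandwidth charges and the total delay unchanged, and it lowers the loss by (13). This is a contradiction. ■

Such loss functions exist within the model of [1]. Consider
$$g(w,f)=\exp\big(-w^{2/3}-f^{2/3}\big),\qquad U(L)=-L^2. \tag{14}$$
The exponent has a positive definite Hessian, and its slopes are infinite on the axes. Hence A1–A3 hold on $(0,\infty)^2$.

As $t\downarrow0$, we have $t^{-2/3}(1-G(tw,d))\to w^{2/3}(1+d^{2/3})$. If $G$ were convex, this limit would be concave. On the line $w=d$ it equals $w^{2/3}+w^{4/3}$, which is strictly convex for large $w$. So $g$ is not delay-convex, and multiplying it by a small constant does not change this.

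It follows that [1, Th. 9], which asserts that every optimum of Problem UD is an equilibrium, does not hold without an additional hypothesis.

### B. Computational Complexity

For (14), the difficulty is not specific to pricing.

*Theorem 7:* Suppose that all classes use the functions (14), have the same delay bound, and traverse the same line of links. Computing $V^*$ within a given additive error is strongly NP-hard.

*Proof:* We reduce from 3-PARTITION, which is strongly NP-complete [20]. The input consists of $n=3m$ integers $c_l\in(B/4,B/2)$ with sum $T=mB$. The question is whether they can be divided into $m$ groups, each of sum $B$.

Let $1/\tau$ be a large integer, and let $b_l$ be $\sqrt{c_l}$ rounded down to a multiple of $\tau^2$. Use $m$ classes and $n$ links, with
$$BW_l=\tau^6b_l,\qquad BF_l=T,\qquad D_j=\tau^{-3}.$$
Write $w_{jl}=\tau^6u_{jl}$ and $d_{jl}=\tau^{-3}v_{jl}$. The constraints become $\sum_ju_{jl}\le b_l$ and $\sum_lv_{jl}\le1$, and these imply the buffer constraints. Expanding the exponential gives
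$$V=-mn^2+2n\tau^2\sum_jS_j+O(\tau^4),\qquad S_j=\sum_l(u_{jl}v_{jl})^{2/3}. \tag{15}$$
The error is uniform over feasible allocations, with a constant that is polynomial in $T$.

Suppose that a partition exists. Set $u_{jl}=b_l$ and $v_{jl}=c_l/B$ when $l$ belongs to group $j$, and set both to zero otherwise. This point is a limit of feasible points. Since $b_l\ge(1-\tau^2)\sqrt{c_l}$, we obtain
$$\sup\sum_jS_j\ge(1-\tau^2)\,mB^{1/3}.$$

Conversely, put $\eta=1/(81T^{5/3})$, and suppose that some feasible point has $\sum_jS_j\ge mB^{1/3}-\eta$. We show that a partition exists. By Hölder's inequality, $S_j\le y_j^{1/3}$, where $y_j=\sum_lu_{jl}^2$. Let $u_l=\max_ju_{jl}$ and $\Delta=T-\sum_jy_j$. Since $\sum_ju_{jl}^2\le\sqrt{c_l}\,u_l$,
$$\Delta\ge\sum_l\sqrt{c_l}\big(\sqrt{c_l}-u_l\big)\ge\tfrac12\sum_l\big(c_l-u_l^2\big)\ge0. \tag{16}$$
For $0<y\le T$, Taylor's theorem gives
$$y^{1/3}\le B^{1/3}+\frac{y-B}{3B^{2/3}}-\frac{(y-B)^2}{9T^{5/3}}.$$
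Summing over the classes,
$$\frac{\Delta}{3B^{2/3}}+\sum_j\frac{(y_j-B)^2}{9T^{5/3}}\le\eta.$$
Hence $\Delta\le1/27$, and $y_j\le B+1/3$ for all $j$.

Assign each link $l$ to a class that attains $u_l$. By (16), the integers $c_l$ assigned to class $j$ sum to at most $y_j+2\Delta<B+1$. Each of these $m$ sums is therefore at most $B$. Their total is $mB$, so they all equal $B$.

By (15), the values of $V^*$ in the two cases are separated by at least $2n\tau^2\eta-O(\tau^4)$. This exceeds $\tau^2\eta$ when $1/\tau$ is a sufficiently large fixed power of $T$. All data, and the reciprocal of the required accuracy, are then polynomially bounded in $T$. ■

## VII. Conclusion

We have studied congestion-based pricing of bandwidth and buffer when delay bounds bind. Among smooth, strictly convex, decreasing loss functions, the optimum can be supported by prices in every network exactly when loss is also convex in bandwidth and delay. When this convexity holds with a positive definite Hessian and A1–A3 are satisfied, gradient projection with a small constant step converges linearly to the optimum. The convexity holds for Gaussian overflow probabilities below $\ell_0$. Without it, the allocation problem can be strongly NP-hard.

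Several questions remain. The step bound and the rate in Theorem 3 depend on the network and on the initial prices. If $G_j$ is convex but its Hessian is singular somewhere, Theorem 2 supplies prices, but we have not proved convergence with a constant step. We have not checked delay-convexity for the particular on/off formula used in the simulations of [1], and we have not analyzed the dynamics of the arbitrager layer proposed there.

## References

[1] N. Jin, G. Venkitachalam, and S. Jordan, "Dynamic congestion-based pricing of bandwidth and buffer," *IEEE/ACM Trans. Netw.*, vol. 13, no. 6, 2005.

[2] F. P. Kelly, A. K. Maulloo, and D. K. H. Tan, "Rate control for communication networks: Shadow prices, proportional fairness and stability," *J. Oper. Res. Soc.*, vol. 49, pp. 237–252, 1998.

[3] S. H. Low and D. E. Lapsley, "Optimization flow control, I: Basic algorithm and convergence," *IEEE/ACM Trans. Netw.*, vol. 7, no. 6, 1999.

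[4] Z.-Q. Luo and P. Tseng, "On the convergence rate of dual ascent methods for linearly constrained convex minimization," *Math. Oper. Res.*, vol. 18, no. 4, 1993.

[5] I. Necoara and V. Nedelcu, "On linear convergence of a distributed dual gradient algorithm for linearly constrained separable convex problems," arXiv:1406.3720, 2014.

[6] H. Yu and M. J. Neely, "On the convergence time of dual subgradient methods for strongly convex programs," arXiv:1503.06235, 2015.

[7] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, pp. 263–265, 1952.

[8] I. Necoara, Y. Nesterov, and F. Glineur, "Linear convergence of first order methods for non-strongly convex optimization," *Math. Program.*, vol. 175, pp. 69–107, 2019.

[9] M. H. Hajiesmaili, M. S. Talebi, and A. Khonsari, "Utility-optimal dynamic rate allocation under average end-to-end delay requirements," arXiv:1509.03374, 2015.

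[10] D. H. Lorenz and A. Orda, "Optimal partition of QoS requirements on unicast paths and multicast trees," *IEEE/ACM Trans. Netw.*, vol. 10, no. 1, 2002.

[11] M. Chiang, "Geometric programming for communication systems," *Found. Trends Commun. Inf. Theory*, vol. 2, 2005.

[12] T. Harks, "Pricing in resource allocation games based on Lagrangean duality and convexification," arXiv:1907.01976, 2019.

[13] K. Kumaran, M. Mandjes, and A. Stolyar, "Convexity properties of loss and overflow functions," *Oper. Res. Lett.*, vol. 31, no. 2, pp. 95–100, 2003.

[14] J.-Y. Le Boudec, "Application of network calculus to guaranteed service networks," *IEEE Trans. Inf. Theory*, vol. 44, no. 3, 1998.

[15] A. Ehrhard, "Symétrisation dans l'espace de Gauss," *Math. Scand.*, vol. 53, pp. 281–301, 1983.

[16] C. Borell, "The Brunn–Minkowski inequality in Gauss space," *Invent. Math.*, vol. 30, pp. 207–216, 1975; V. N. Sudakov and B. S. Tsirel'son, "Extremal properties of half-spaces for spherically invariant measures," *J. Soviet Math.*, vol. 9, pp. 9–18, 1978.

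[17] R. T. Rockafellar, *Convex Analysis*. Princeton, NJ: Princeton Univ. Press, 1970.

[18] C. Borell, "Inequalities of the Brunn–Minkowski type for Gaussian measures," *Probab. Theory Related Fields*, vol. 140, pp. 195–205, 2008; see also Y. Shenfeld and R. van Handel, "The equality cases of the Ehrhard–Borell inequality," arXiv:1709.00061, 2017.

[19] C. Courcoubetis and R. Weber, "Buffer overflow asymptotics for a buffer handling many traffic sources," *J. Appl. Probab.*, vol. 33, pp. 886–903, 1996.

[20] M. R. Garey and D. S. Johnson, *Computers and Intractability*. San Francisco, CA: Freeman, 1979.
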